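# A Tight Trade-off between Nonlinear Rate Coding and Spike Timing Precision in Networks of Noisy Spiking Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a spiking neuron can carry the result of a computation in its firing rate while it keeps the timing precision that temporal coding requires. We consider arbitrary causal networks whose output neuron has a refractory period and whose input synapses add independent, smoothly distributed jitter of size $\sigma$. Size, architecture and neuron model are unrestricted.

Suppose that such a network computes a fixed non-affine Lipschitz function in rate coding, with a small constant error and response time $\tau$. For a fixed number of synapses per input and small $\sigma^2\tau$, we show that on some distribution of stimuli the root-mean-square timing error of the output is at least of order $(\sigma/\tau)^{2/3}$. An idealized neuron attains this bound once $\tau$ exceeds a constant. Hence output spikes that are as precise as the input spikes require a response time of order $\sigma^{-1/2}$.

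We also characterize when the two codes are compatible. Among Lipschitz rate functions, those that admit arbitrarily reproducible and context-independent spike timing near almost every vector of input rates are exactly the functions of rectifier nets with integer weights and biases.

## 1 Introduction

A spiking neuron can represent an analog value by how often it fires or by when it fires. It was shown in (Maass, 1997) that the second option suffices for simulating any feedforward net of linear saturated gates, in time proportional to its depth. That article closes with the suggestion that such circuits have a *dual role*: the same synapses could compute a function quickly in temporal coding and again, more slowly, in rate coding. It also proposes the continuous dependence of firing times on the input as an experimental sign of temporal computation. Both suggestions lead to one question. If the rate of a neuron reports the result of a computation on ongoing input, how precise can its spike times be at the same time?

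Each code has been studied extensively on its own. Rectifier nets can be implemented in rate coding (Rueckauer et al., 2017) and exactly in temporal coding (Stanojevic et al., 2023). For a large class of neuron models, single-spike and multi-spike networks have equivalent approximation power (Dold and Petersen, 2026). A model that moves between synchrony coding and population rate coding is analyzed in (Masuda and Aihara, 2003). Single neurons can reproduce their spike times (Mainen and Sejnowski, 1995, Brette and Guigon, 2003), whereas the sensitivity of cortical networks has been used as an argument for rate coding (London et al., 2010); see (Brette, 2015) for this debate. These results concern particular models or preparations. We know of no earlier bound that relates the function computed by the rates to the precision of the spike times for *all* networks.

We prove such a bound and show that it is tight. Let each input spike reach the network through $K$ synapses with jitter $\sigma$. Let the network compute a non-affine Lipschitz function in rate coding, with small error and response time $\tau$, and put $\vartheta=\sigma/(\tau\sqrt K)$. Suppose that $\tau$ exceeds a constant and that $\sigma^2\tau/K$ is small. Then the least mean-square timing error that can be guaranteed for a given input distribution is, in the worst case over distributions, of order

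$$\vartheta^{4/3}+\vartheta/\sqrt w .$$

Here $w$ is the duration of the network's memory, which may be infinite and is at least a constant multiple of $\tau$. Positive linear functions can be computed with mean-square error $O(\sigma^2)$. So at a fixed response time, nonlinearity amplifies timing noise by a factor that is unbounded as $\sigma\to0$.

This result is Theorem 1, at the end of section 2. In section 3 we determine the rate functions that are compatible with reproducible timing on every input. Section 4 draws a consequence for learning.

Our arguments build on known ideas. A continuous phase on a torus can only rotate at an integer combination of the driving frequencies (Schwartzman, 1957, Johnson and Moser, 1982, Herman, 1983). Theorem 2(b) is a version of this fact for noisy networks with irregular input. That continuity forces some inputs to produce undecided outputs is familiar from metastability in circuits (Marino, 1981). Bounding a change of winding number by a Jacobian is standard for Ginzburg–Landau vortices (Jerrard and Soner, 2002). We combine this last device with the Cramér–Rao inequality.

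We now define the model.

**Inputs.** Let $B=\prod_{i=1}^n[a_i,b_i]$, with $0<a_i\le b_i$, be a box of rate vectors. An *input* $x=(x_{ij})$ lists the spike times $x_{i1}<x_{i2}<\dots$ on each line $i$. The convex set $X_B$ consists of the inputs with

$$0<x_{i1}\le 1/a_i,\qquad 1/b_i\le x_{i,j+1}-x_{ij}\le 1/a_i .$$

We write $n_i(t)$ for the number of spikes on line $i$ up to time $t$. A *stimulus* is a piecewise constant function $r:[0,\infty)\to B$. It generates the input in $X_B$ for which $x_{ij}$ is the time when $\Theta_i(t)=\int_0^t r_i$ reaches $j$.

**Noise.** Fix a probability density $q$ that vanishes outside $[0,1]$, is absolutely continuous on $\mathbf R$, and has finite Fisher information $I=\int q'^2/q$. An example is $2\sin^2(\pi u)$ on $[0,1]$. Each line has $K$ synapses. At each of them, each spike arrives after a delay of $\sigma$ times an independent sample from $q$. We put $J=KI/\sigma^2$.

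**Networks.** A *network* is any measurable, possibly random, rule that turns these arrival times into the spike times $y_1<y_2<\dots$ of one output neuron. We require two things:

- The law of the output up to time $t$ depends only on the arrivals up to time $t$.
- Output spikes are at least $\rho$ apart, for a fixed refractory period $\rho>0$.

Recurrent connections, internal noise and exact internal clocks are all allowed. We write $N(t)$ for the output spike count, and we always assume $0<\sigma\le\sigma_0:=\min(\rho,1/b_1,\dots,1/b_n)$.

**Rate coding.** A network *computes* a continuous function $F$ on $B$ *with error $\varepsilon$ and response time $\tau$* if

$$\big|\,\mathbf E[N(t+\tau)-N(t)]-\tau F(r)\,\big|\le\varepsilon\tau \tag{1}$$

whenever $x\in X_B$, $r\in B$, and the spikes of each line $i$ in $(t,t+\tau]$ are the points in that interval of an arithmetic progression with difference $1/r_i$. Only the expected count is constrained.

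**Timing.** Let $\mathrm{ramp}(u)=\min(\max(u,0),1)$, and define

$$\varphi(t)=\sum_j\mathrm{ramp}\Big(\frac{t-y_j}{\rho}\Big)=\frac1\rho\int_{t-\rho}^tN(u)\,du,\qquad f(t)=e^{2\pi i\varphi(t)} .$$

Then $N-1\le\varphi\le N$. For a frozen input $x$ let $z(x,t)=\mathbf E f(t)$. The *variability* is

$$V(x,t)=1-|z(x,t)|^2=\tfrac12\,\mathbf E|f(t)-\tilde f(t)|^2, \tag{2}$$

where $\tilde f$ comes from an independent trial with the same input.

This is a spike distance of the type introduced in (van Rossum, 2001). Indeed $f(t)-1=\sum_j g(t-y_j)$, where $g(u)=e^{2\pi iu/\rho}-1$ on $[0,\rho]$ and $g=0$ elsewhere. Match the spikes of two trials in any way, with displacements $d_1,d_2,\dots$ and $U$ unmatched spikes. The kernel $g$ is $(2\pi/\rho)$-Lipschitz, and at any time at most one spike of each trial contributes. Hence

$$\tfrac12\int|f-\tilde f|^2\,dt\le \frac{8\pi^2}{\rho}\sum_j d_j^2+2\rho\,U .$$

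So a lower bound on $V$ bounds the mean-square timing error from below, with an unmatched spike counted as an error of order $\rho$. For a distribution $\mu$ on inputs we put

$$\bar V(\mu)=\liminf_{H\to\infty}\frac1H\int_0^H\mathbf E_{x\sim\mu}V(x,t)\,dt .$$

A network has *memory* $w$ if, for each $t$, the value $z(x,t)$ depends only on the input spikes in $(t-w,t]$. Every network has memory $w=\infty$.

The mechanism behind our results is the following. When timing is reproducible, $z$ stays near the unit circle and makes one turn per output spike. If $F$ is not affine, one can change the output count in proportion to the elapsed time by moving each input spike a bounded distance. The number of turns can change in only two ways. Either the final phase rotates, or $z$ passes through the interior of the disc, where timing is unreliable. Jitter limits the speed of both motions, and balancing them gives the exponent $4/3$.

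## 2 The Main Estimate

Throughout this section $F:B\to[0,1/\rho)$ is Lipschitz and not affine. The letters $c,C$ denote positive constants that depend only on $F,B,\rho,q$, and in the construction also on $\varepsilon$.

### Deforming the input

We start with two bounds on the motion of $z$. Since $\varphi'\in\{0,1/\rho\}$ almost everywhere, we have for almost every $t$

$$\partial_tz=2\pi i\,\mathbf E[\varphi'f],\qquad|\partial_tz|\le2\pi/\rho . \tag{3}$$

Next let $x(s)$, $0\le s\le1$, be a Lipschitz family of inputs in which finitely many spikes move, with a velocity vector of Euclidean norm at most $\Lambda$. Write $z(s,t)$ and $V(s,t)$ for the corresponding quantities. Then

$$|\partial_sz|\le\Lambda\sqrt{JV}. \tag{4}$$

To see this, let $\hat f$ be the conditional expectation of $f(t)$ given the arrival times of the moving spikes. Then $z$ is the integral of the fixed bounded function $\hat f$ against a product of translates of $q_\sigma=q(\cdot/\sigma)/\sigma$. Since $q'$ is integrable, we may differentiate under the integral. This gives $\partial_sz=\mathbf E[(\hat f-z)S]$, where the score $S$ has mean $0$ and variance at most $J\Lambda^2$. Now (4) follows from the Cauchy–Schwarz inequality and $\mathbf E|\hat f-z|^2\le V$.

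Consider on the unit disc the differential form

$$\alpha=\frac{2-|z|^2}{2\pi}\,\mathrm{Im}(\bar z\,dz).$$

On the unit circle it counts turns. In coordinates $z=X+iY$ one computes $d\alpha=(2V/\pi)\,dX\wedge dY$, where $V=1-|z|^2$. We pull $\alpha$ back by the Lipschitz map $(s,t)\mapsto z(s,t)$. By (3), (4) and the inequality $(1+V)\sqrt{1-V}\le1+V/2$, we have almost everywhere

$$|d\alpha(\partial_s,\partial_t)|\le\frac{4\Lambda\sqrt J}{\rho}\,V,\qquad|\alpha(\partial_s)|\le\frac{\Lambda\sqrt J}{4}\sqrt V. \tag{5}$$

In the time direction, $\alpha$ is close to the firing rate. By (3),

$$\mathbf E\varphi'-\alpha(\partial_t)=\mathbf E[\varphi'G],\qquad G=1-(1+V)\,\mathrm{Re}(\bar zf).$$

Here $\mathbf EG=V^2$ and $G\ge-V/2$. So the positive and the negative part of $G$ both have mean at most $3V/2$. Since $0\le\varphi'\le1/\rho$, we get

$$|\mathbf E\varphi'-\alpha(\partial_t)|\le\frac{3V}{2\rho}. \tag{6}$$

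Let $H(s)=\mathbf E[\varphi(t_2)-\varphi(t_1)]$ under the input $x(s)$. Stokes' theorem holds for Lipschitz maps. Applying it on $[0,1]\times[t_1,t_2]$ and using (5) and (6), we obtain

$$|H(1)-H(0)|\le\frac3{2\rho}\int_{t_1}^{t_2}\!\big(V(0,t)+V(1,t)\big)dt+\frac{4\Lambda\sqrt J}{\rho}\int_{t_1}^{t_2}\!\!\int_0^1V\,ds\,dt+b(t_1)+b(t_2). \tag{7}$$

The boundary term is $b(t)=\frac14\Lambda\sqrt J\int_0^1\sqrt{V(s,t)}\,ds$. It may be replaced by $0$ if $z(s,t)$ does not depend on $s$.

### The lower bound

Since $F$ is continuous and not affine, there are $r$ and $h$ with $r\pm h\in B$ and

$$\Gamma:=\Big|\frac{F(r+h)+F(r-h)}2-F(r)\Big|>0 .$$

Put $\varepsilon_0=\Gamma/8$ and $C_0=8\lceil4/(\rho\Gamma)\rceil$. Suppose that a network with memory $w$ computes $F$ with error $\varepsilon\le\varepsilon_0$ and response time $\tau\ge\rho$. Let $\vartheta=\sigma/(\tau\sqrt K)$, and assume

$$\vartheta^{-2/3}\ge C_0\tau,\qquad w\ge C_0\tau. \tag{8}$$

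Let $T\ge C_0\tau$ be a multiple of $8\tau$, to be chosen below. We divide time into epochs of length $T$, and each epoch into blocks of length $\tau$. Each epoch has a *contrast* $s\in[0,1]$. In the first half of the epoch the stimulus alternates between $r+sh$ and $r-sh$ from block to block. In the second half it equals $r$.

The contrasts of different epochs are independent. Each is $0$, $1$, or uniform on $[0,1]$, with probability $1/3$ for each option. This defines a distribution $\mu$ on $X_B$.

Fix one epoch $[t_1,t_1+T]$ and the contrasts of all other epochs. Let $v$ be the mean of $V$ over the times in this epoch and over its contrast.

Changing $s$ to $s'$ changes $\Theta_i$ by at most $|s-s'||h_i|\tau$, and only in the first half of the epoch. Since $\Theta_i'\ge a_i$, at most $CT$ spikes move, each with speed at most $C\tau$. Thus $\Lambda\sqrt J\le C\sqrt T/\vartheta$. By causality we may take $b(t_1)=0$.

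Let $t_2$ lie in the last quarter of the epoch. Between contrasts $0$ and $1$, the target counts in (1) for the complete blocks differ in total by $\Gamma T/2$. The errors in (1) account for at most $2\varepsilon T\le\Gamma T/4$. The incomplete last block and the difference between $\varphi$ and $N$ account for at most $\tau/\rho+3\le\Gamma T/8$. Therefore

$$|H(1)-H(0)|\ge\Gamma T/8 .$$

We insert this into (7), average over $t_2$, and divide by $T$. The integrals of $V$ in (7) are at most $3Tv$. By the Cauchy–Schwarz inequality, the average of $b(t_2)$ is at most $\Lambda\sqrt{3Jv}$. Hence

$$\frac\Gamma8\le C\Big(v+\frac{\sqrt T}{\vartheta}\,v+\frac{\sqrt v}{\vartheta\sqrt T}\Big). \tag{9}$$

If $w\le T/4$, the last term is absent, because then no moving spike lies in $(t_2-w,t_2]$. Note also that $\vartheta$ is bounded by a constant, by (8). There are two cases.

- If $w\ge\vartheta^{-2/3}$, let $T$ be the least multiple of $8\tau$ with $T\ge\vartheta^{-2/3}$. Then (9) gives $v\ge c\min(1,\vartheta/\sqrt T,\vartheta^2T)\ge c\,\vartheta^{4/3}$.
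- If $w<\vartheta^{-2/3}$, let $T$ be the least multiple of $8\tau$ with $T\ge4w$. Then (9) gives $v\ge c\,\vartheta/\sqrt w$.

In both cases $v\ge c(\vartheta^{4/3}+\vartheta/\sqrt w)$. This holds for every epoch and all values of the other contrasts, so the same bound holds for $\bar V(\mu)$.

### A matching construction

We keep assumption (8) and let $\tau$ be large in terms of $\varepsilon$. We construct a neuron that integrates a nonlinear current and is reset at long intervals.

Put $\tau'=\varepsilon\rho\tau/4$. Let $\hat r_i(t)$ be the number of arrivals from line $i$ in $(t-\tau',t]$, divided by $K\tau'$. For $u\in\mathbf R^n$ let $F^*(u)$ be the maximum of $\varepsilon/4$ and the value of $F$ at the point of $B$ nearest to $u$. Then $F^*$ is Lipschitz and takes values in $[\varepsilon/4,1/\rho]$.

Let $T=\min(\vartheta^{-2/3},w-\tau)$, so that $T\ge\tau$, and fix $\beta\in[0,1)$. In the epoch $[lT,(l+1)T]$ define

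$$\Phi(t)=\int_{lT}^{\min(t,\,(l+1)T-\rho)}F^*(\hat r(u))\,du .$$

The neuron fires whenever $\beta+\Phi$ reaches a positive integer. The pause at the end of each epoch ensures that spikes are at least $\rho$ apart. If we set $\Phi=0$ on $[lT-\rho,lT]$, then

$$N(t)=N(lT)+\lfloor\beta+\Phi(t)\rfloor\qquad\text{for } lT-\rho\le t\le(l+1)T. \tag{10}$$

Hence $f(t)$ depends only on the current epoch's $\Phi$, and the neuron has memory $T+\tau'+\sigma\le w$.

Suppose the input is regular with rates $r$ on $(t,t+\tau]$. After time $t+\tau'+\sigma$ we have $|\hat r_i-r_i|\le2/\tau'$. The interval meets at most two epochs, so pauses and rounding cost at most four spikes. The error in (1) is therefore at most

$$\tau\Big(\frac\varepsilon4+\frac C{\tau'}\Big)+\frac{\tau'+\sigma}\rho+4 .$$

This is below $\varepsilon\tau$ for large $\tau$.

Now take two independent trials $\Phi,\tilde\Phi$ with the same input $x\in X_B$. At most $CKT$ arrival times influence $\Phi$. Resampling one of them changes $\hat r$ by $1/(K\tau')$ on a set of measure at most $2\sigma$, so it changes $\Phi(t)$ by at most $C\sigma/(K\tau)$. The inequality of (Efron and Stein, 1981) bounds the variance of a function of independent variables by half the sum of its mean-square changes under resampling. It gives

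$$\|\Phi(t)-\tilde\Phi(t)\|_2\le C\vartheta\sqrt T. \tag{11}$$

Let $D$ be the maximum of $|\Phi-\tilde\Phi|$ on $[t-\rho,t]$. The two trials have the same $\hat r(u)$ unless $u$ or $u-\tau'$ lies within $\sigma$ after an input spike. Such times $u$ have measure at most $C\sigma$ in $[t-\rho,t]$. At each of them the difference has $L^2$ norm at most $C/(\tau\sqrt K)$, since it is an average over $K$ independent synapses. Together with (11) and Minkowski's inequality, this gives $\|D\|_2\le C\vartheta\sqrt T$.

Suppose first that $t$ is at least $\rho$ away from both ends of the epoch. On $[t-\rho,t]$ the slope of $\Phi$ then lies in $[\varepsilon/4,1/\rho]$, and

$$|\lfloor\beta+\Phi\rfloor-\lfloor\beta+\tilde\Phi\rfloor|\le\sum_{j\in\mathbf Z}\mathbf 1\{|\beta+\Phi-j|\le D\}.$$

If $D\le1$, at most four integers $j$ contribute, each on a set of measure at most $8D/\varepsilon$. By (10) we get $|f(t)-\tilde f(t)|\le CD$, and this is trivially true if $D>1$. So $V(x,t)\le C\vartheta^2T$.

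For the remaining times, which have measure $2\rho$ per epoch, we average over $\beta$. We have $\int_0^1|\lfloor\beta+u\rfloor-\lfloor\beta+\tilde u\rfloor|\,d\beta=|u-\tilde u|$ and $V\le\mathbf E|f-\tilde f|$. So by (10) and (11), the average of $V(x,t)$ over $\beta$ is at most $C\vartheta\sqrt T$.

The mean of $V$ over an epoch and over $\beta$ is thus at most $C(\vartheta^2T+\vartheta/\sqrt T)$, for every input. By Fatou's lemma, for each $\mu$ some fixed $\beta$ achieves this bound for $\bar V(\mu)$. By the choice of $T$, the bound is at most $C(\vartheta^{4/3}+\vartheta/\sqrt w)$.

The first condition in (8) is equivalent to $\sigma^2\tau\le K/C_0^3$. We have therefore proved the following.

**Theorem 1.** *Let $F:B\to[0,1/\rho)$ be Lipschitz and not affine. There are constants $c,C_0,\varepsilon_0>0$, depending only on $F,B,\rho,q$, with the following properties. Let $0<\varepsilon\le\varepsilon_0$, $\tau\ge\rho$, $\sigma^2\tau\le K/C_0^3$ and $C_0\tau\le w\le\infty$. Put*

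$$\vartheta=\frac{\sigma}{\tau\sqrt K},\qquad V^*=\vartheta^{4/3}+\frac{\vartheta}{\sqrt w}.$$

*Consider the networks with $K$ synapses per line and memory $w$ that compute $F$ with error $\varepsilon$ and response time $\tau$.*

*(a) There is a distribution $\mu$ on $X_B$ such that every such network has $\bar V(\mu)\ge cV^*$.*

*(b) There are $\tau_0$ and $C$, depending also on $\varepsilon$, such that if $\tau\ge\tau_0$, then for every distribution $\mu$ on $X_B$ some such network has $\bar V(\mu)\le CV^*$.*

**Remarks:**

1. *Precise timing makes nonlinear rate coding slow.* Fix $K$ and $\varepsilon\le\varepsilon_0$, let $\tau\ge\rho$, and require $\bar V(\mu)\le A\sigma^2$ for all $\mu$, with a constant $A$. Either $\sigma^2\tau>K/C_0^3$, or part (a) with $w=\infty$ applies. In both cases $\tau=\Omega(\sigma^{-1/2})$ as $\sigma\to0$. By part (b), a response time of this order suffices for any given $\mu$.

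2. *Poisson input.* The bound $\bar V\ge c\,\vartheta^{4/3}$ also holds for Poisson input, provided that $\tau$ exceeds a constant. Let line $i$ fire when $\Theta_i$ reaches a point of a unit-rate Poisson process. Require (1) whenever the stimulus equals $r$ on $(t,t+\tau]$, with the expectation taken over the input as well. The variability is still computed for frozen input.

   Use the same epochs, with $T$ as in the first case. Apply (7) to each realization of the Poisson processes and take expectations. If $P$ spikes move, then $\Lambda^2\le C\tau^2P$, and $\mathbf EP$ is of order $T$. On the event $P\le2\,\mathbf EP$ the estimates are unchanged. On its complement we bound $V$ by $1$. Poisson tails are exponential and $\vartheta^{-1}\le T^{3/2}$, so this adds at most $CT^2e^{-cT}$ to the right side of (9). That is below $\Gamma/16$ for large $T$.

3. *Scope.* Part (a) is a statement about one family of flickering stimuli, not about every input distribution. It constrains each neuron of a pool, but not the summed activity of the pool. The neuron in part (b) uses an exact timer and a nonlinear current, and is not meant as a biological model.

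4. The simulation in (Maass, 1997) processes a single volley of spikes, and Theorem 1 does not restrict it. The theorem concerns the other half of the dual role: a nonlinear rate computation on ongoing input cannot in general preserve timing precision unless it is slow.

## 3 The Computational Power of Networks with Reproducible Spike Timing

We now ask which rate functions are possible if timing is reproducible on *every* input.

A network is *$p$-reproducible on $B$* if there is a $t_0$ such that $V(x,t)\le p$ for all $x\in X_B$ and $t\ge t_0$. It is *$p$-reproducible across contexts* if there are $t_0\ge w_0>0$ such that

$$\tfrac12\,\mathbf E|f(t)-\tilde f(\tilde t)|^2=1-\mathrm{Re}\big(z(x,t)\,\overline{z(\tilde x,\tilde t)}\big)\le p \tag{12}$$

for independent trials with $x,\tilde x\in X_B$ and $t,\tilde t\ge t_0$, whenever the spikes of $x$ in $(t-w_0,t]$ are a translate by $t-\tilde t$ of those of $\tilde x$ in $(\tilde t-w_0,\tilde t\,]$. This stronger condition says that a replayed input segment evokes the same spikes regardless of what preceded it.

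Suppose that a network is $p$-reproducible on $B$ with $p<1$, and that it computes $F$ with error $\varepsilon$ and some response time $\tau$. Put

$$\kappa=\frac1\rho\Big(\frac1{\sqrt{1-p}}-1\Big),\qquad\delta=\varepsilon+\kappa .$$

For $t\ge t_0$ we have $z\ne0$, so we can write $z=|z|e^{2\pi i\psi}$ with $\psi$ continuous. By (3), $\mathbf E\varphi'-\partial_t\psi=\mathbf E[\varphi'G]$, where now $G=1-\mathrm{Re}(\bar zf)/|z|^2$. Since $\mathbf EG=0$ and $G\ge1-1/|z|$, the argument for (6) gives $|\mathbf E\varphi'-\partial_t\psi|\le\kappa$. Hence

$$\big|\mathbf EN(t)-\big(\psi(x,t)-\psi(x,t_0)\big)\big|\le\kappa t+O(1). \tag{13}$$

### Reproducibility forces an affine function

Take two finite convex combinations $\sum_j\lambda_jr^j=\sum_j\tilde\lambda_j\tilde r^j$ of points of $B$. Choose a stimulus made of blocks of length $\tau$ in which $r^j$ occupies $\lambda_jm+O(1)$ of the first $m$ blocks, for all $m$. Do the same for the second combination.

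The generated inputs $x,\tilde x$ satisfy $\sup_{i,j}|x_{ij}-\tilde x_{ij}|<\infty$, and the segment between them lies in $X_B$. Up to time $t$ only $O(t)$ spikes matter, so (4) applies to this segment with $\Lambda=O(\sqrt t)$. Choose $\psi$ continuous on $[0,1]\times[t_0,t]$. Since $|z|\ge\sqrt{1-p}$, the values of $\psi$ at the two ends of the segment differ by $O(\sqrt t)$, both at time $t_0$ and at time $t$. Using (13) and (1), and letting $t\to\infty$, we obtain

$$\sum_j\lambda_jF(r^j)-\sum_j\tilde\lambda_jF(\tilde r^j)\le2\delta .$$

So the concave envelope $F^+$ and the convex envelope $F^-$ of $F$ satisfy $F^+-\delta\le F^-+\delta$. If a finite concave function lies below a finite convex function on a convex set, then an affine function $A$ lies between them (Rockafellar, 1970, Theorem 31.1). It follows that $|F-A|\le\delta$ on $B$.

### Independence of context forces integer coefficients

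Assume now (12). Let $\mathcal X$ be the set of doubly infinite families $\xi=(\xi_{ij})_{j\in\mathbf Z}$ with $1/b_i\le\xi_{i,j+1}-\xi_{ij}\le1/a_i$. It is convex, and we give it the product topology. Let $\xi^+\in X_B$ consist of the positive spike times of $\xi$, and let $\xi+t$ denote the translate of $\xi$ by $t$. Define

$$Z(\xi)=\int_{t_0}^{t_0+1}z\big((\xi+u)^+,u\big)\,du .$$

For a fixed $u$, the integrand is continuous at $\xi$ unless some $\xi_{ij}$ equals $-u$. So $Z$ is continuous, by dominated convergence. It is also invariant under the map $R_i$ that renumbers line $i$ by $(R_i\xi)_{ij}=\xi_{i,j+1}$. From (12) we get

$$\mathrm{Re}\big(Z(\xi-t)\,\overline{z(\xi^+,t)}\big)\ge1-p>0\qquad(\xi\in\mathcal X,\ t\ge t_0). \tag{14}$$

In particular $Z$ has no zero. As $\mathcal X$ is contractible, $Z=|Z|e^{2\pi i\Psi}$ for a continuous real function $\Psi$. The difference

$$k_i=\Psi(\xi)-\Psi(R_i\xi) \tag{15}$$

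is continuous and integer-valued, hence constant.

Any $x\in X_B$ equals $\xi^+$ for some $\xi$ with $\xi_{i0}\le0<\xi_{i1}$ for all $i$. Applying each $R_i$ exactly $n_i(t)$ times moves $\xi-t$ into the set $\{\xi:\xi_{i0}\le0\le\xi_{i1}\text{ for all }i\}$. This set is compact, so $\Psi$ is bounded on it. Thus

$$\Psi(\xi-t)=\sum_ik_in_i(t)+O(1).$$

By (14), the continuous function $\psi(x,t)-\Psi(\xi-t)$ of $t$ stays within $1/4$ of the integers, so it varies by less than $1/2$. With (13) we get $|\mathbf EN(t)-\sum_ik_in_i(t)|\le\kappa t+O(1)$. For regular input with rates $r$, this and (1) give $|F(r)-k\cdot r|\le\delta$. We summarize:

**Theorem 2.** *Let a network compute $F$ on $B$ with error $\varepsilon$, for any $\sigma>0$, $K$ and $\tau$. Let $p<1$ and $\delta=\varepsilon+((1-p)^{-1/2}-1)/\rho$.*

*(a) If the network is $p$-reproducible on $B$, then $F$ is within $\delta$ of an affine function on $B$.*

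*(b) If it is $p$-reproducible across contexts, then there is a $k\in\mathbf Z^n$ with $|F(r)-k\cdot r|\le\delta$ for all $r\in B$.*

The bound $\delta$ does not depend on the noise level, the number of inputs or the size of the network. By (15), $k_i$ is the number of cycles by which the output advances when every spike of line $i$ is moved continuously to the position of its predecessor. In this sense the weights of the rate code are determined by the spike timing.

### A converse

Consider a layered *rectifier net* of depth $d$, in which each gate outputs the positive part of a weighted sum of the previous layer. Biases can be supplied by an input line of rate $1$ that is passed on through the layers. Let the net compute $F:B\to[0,1/\rho)$.

We assume that the weighted sum at each gate $v$ is either positive on all of $B$ ($v$ is *active*) or nonpositive on all of $B$ ($v$ is *silent*). On $B$ this sum is then a linear form $\ell_v=\sum_uW_{uv}A_u$. Here $A_u=\ell_u$ for active $u$, $A_u=0$ for silent $u$, and $A_i(r)=r_i$ for input lines. Let $\gamma>0$ be a lower bound on $B$ for all active $\ell_v$.

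We replace each gate by a non-leaky integrate-and-fire neuron, as in (Rueckauer et al., 2017). Its postsynaptic potentials rise linearly for a time $\Delta$, as in (Maass, 1997), and then stay constant. *Every* synapse may have jitter in $[0,\sigma]$. Let $N_{uv}$ count the arrivals from $u$ at $v$, and put

$$(Mg)(t)=\frac1\Delta\int_{t-\Delta}^tg,\qquad Q_v=\sum_uW_{uv}\,MN_{uv}.$$

Neuron $v$ fires when $Q_v$ first reaches $C_v+1,C_v+2,\dots$, for an integer $C_v$ chosen below.

For $x\in X_B$ choose a Lipschitz function $\Theta$ that vanishes for $t\le0$, has $\Theta'\in B$ for almost all $t>0$, and satisfies $|n_i-\Theta_i|\le1$. Linear interpolation between the spikes provides one. Since $B$ is convex, $(M^l\Theta)'(t)\in\lambda B$ for some $\lambda\in[0,1]$, and $\lambda=1$ for $t\ge l\Delta$.

We claim that the spike count of each neuron $v$ in layer $l$ satisfies

$$|N_v-A_v(M^l\Theta)|\le c_v \tag{16}$$

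with constants $c_v$ that do not depend on $x,\sigma,\Delta$. This holds for the input lines. Assume it for layer $l-1$. Since $N_u(t-\sigma)\le N_{uv}(t)\le N_u(t)$, we have

$$Q_v=\ell_v(M^l\Theta)+Me_v,\qquad|e_v|\le E_v:=\sum_u|W_{uv}|\big(c_u+\sigma_0\max_BA_u\big).$$

Put $C_v=\lceil E_v\rceil$. If $v$ is silent, then $Q_v\le C_v$ and $v$ never fires. If $v$ is active, then $\ell_v(M^l\Theta)$ is nonnegative and nondecreasing, and (16) holds with $c_v=E_v+C_v+1$. This proves the claim. Since $M^d\Theta-\Theta=O(d\Delta)$, the error in (1) is bounded by a constant that does not depend on $\tau$.

We have $|(Me_v)'|\le2E_v/\Delta$. Fix $\Delta$ so large that $Q_v'\ge\gamma/2$ for all active $v$ and $t\ge d\Delta$, and that $Q_v'\le1/\rho$ at all times for the output neuron. Then output spikes are at least $\rho$ apart. Moreover, after a time that does not depend on $x$ or $\sigma$, every active neuron has $N_v=\lfloor Q_v\rfloor-C_v$.

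Compare this run with the run without jitter. We show by induction over the layers that, at late times, spikes with the same index differ by $O(\sigma)$. If this holds for the previous layer, then the potentials $Q_v$ differ by $O(\sigma)$, because only boundedly many postsynaptic potentials are rising in either run. The slope bound $Q_v'\ge\gamma/2$ then gives the statement for $v$. Consequently $f(t)$ differs from its jitter-free value by $O(\sigma)$, and $V=O(\sigma^2)$.

Finally let all $W_{uv}$ be integers, and let two inputs agree on late windows of length $w_0=d\Delta+\rho$. On these windows, aligned in time, the input counts differ by integer constants. In the jitter-free runs the same then holds for $Q_v$ and $N_v$, on windows that shrink by $\Delta$ per layer. So the jitter-free values of $f$ agree at the ends of the windows, and (12) holds with $p=O(\sigma^2)$. This gives:

**Theorem 3.** *Let a layered rectifier net compute $F:B\to[0,1/\rho)$, and let each gate be active or silent on all of $B$. Then there are a constant $C$ and a network of non-leaky integrate-and-fire neurons, with the same graph and weights, such that the following holds for all $\sigma\le\sigma_0$. The network computes $F$ with error $C/\tau$ for every response time $\tau$, and it is $C\sigma^2$-reproducible on $B$. If the weights are integers, it is $C\sigma^2$-reproducible across contexts.*

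### The characterization

Let $B_0=\prod_{i<n}[a_i,b_i]\times\{1\}$ with $a_i<b_i$, so that the last line is a reference of rate $1$. Let $F:B_0\to[0,1/\rho)$ be Lipschitz, and let $r$ be a relative interior point of $B_0$.

Say that $F$ *admits reproducible timing near $r$* if $r$ has a box neighborhood $B$ in $B_0$ with the following property: for all $\varepsilon,p>0$ some network, with some $\sigma>0$, $K$ and $\tau$, computes $F$ on $B$ with error $\varepsilon$ and is $p$-reproducible on $B$. We define the same notion across contexts in the obvious way.

In the first case, Theorem 2(a) makes $F$ a uniform limit of affine functions on $B$, hence affine there. Conversely, if $F$ is affine near $r$, then it is positive near $r$ or vanishes near $r$, and Theorem 3 applies with one gate.

Suppose next that $F$ admits reproducible timing across contexts near almost every $r$. On each box $B$ only finitely many integer vectors $k$ satisfy $\sup_B|F-k\cdot r|\le1$. So Theorem 2(b) gives $F=k\cdot r$ exactly on $B$. Since $F$ is Lipschitz and bounded, only finitely many $k$ occur over all boxes.

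By continuity, $F$ agrees at every point of $B_0$ with one of these finitely many functions. It therefore agrees with a single one on each cell cut out by the hyperplanes where two of them coincide. A continuous piecewise affine function on a convex body is a maximum of minima of its affine pieces (Ovchinnikov, 2002). The identities $\max(a,b)=a+(b-a)_+$, $\min(a,b)=a-(a-b)_+$ and $a=a_+-(-a)_+$ turn this expression into a rectifier net with integer weights and biases.

Conversely, in any such net and near almost every $r$, the weighted sum at each gate is either nonzero throughout or identically zero. So Theorem 3 applies on a small box around $r$.

**Corollary.** *Let $F:B_0\to[0,1/\rho)$ be Lipschitz.*

*(a) $F$ admits reproducible timing near a relative interior point $r$ if and only if $F$ is affine near $r$.*

*(b) $F$ admits reproducible timing across contexts near almost every $r$ if and only if $F$ is computed by a rectifier net with integer weights and biases.*

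Since $\mathrm{ramp}(y)=y_+-(y-1)_+$ and $y_+=\sum_{j\ge0}\mathrm{ramp}(y-j)$, the class in (b) is also that of integer-weight nets of linear saturated gates with a linear output gate. These are the gates used in (Maass, 1997). A net of logistic gates, on the other hand, computes an analytic function. Unless that function is affine, it admits reproducible timing near no point.

## 4 Consequences for Learning

Learning rules that follow exact gradients of spike times work best if those times vary smoothly with the parameters, and neuron models have been chosen with this aim (Klos and Memmesheimer, 2025). Our results limit what such learning can do to the rate code.

Consider a family of networks indexed by $\lambda\in[0,1]$, such that $z$ is jointly continuous in $\lambda$, $x$ and $t$. Suppose that all of them are $p$-reproducible across contexts on $B$, with the same $p<1$, $t_0$ and $w_0$. Then the function $Z$ of section 3 is continuous and nonzero on $[0,1]\times\mathcal X$. Hence $\Psi$ can be chosen continuous on this set, and the integers (15) do not depend on $\lambda$.

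If the first and the last network compute $F_0$ and $F_1$ with error $\varepsilon$, then Theorem 2(b) gives

$$\sup_B|F_1-F_0|\le2\delta .$$

So a continuous learning process that changes the rate function by more than $2\delta$ must pass through a network that violates (12) for these values of $p$, $t_0$ and $w_0$. This holds for every learning rule and every neuron model.

## 5 Conclusions

The function computed by the firing rate of a neuron limits the precision of its spike times. Within the parameter range of Theorem 1, the optimal root-mean-square timing error for a non-affine function, in the worst case over input distributions, is of order $(\sigma/\tau)^{2/3}$. If memory is bounded, it is of order $\sqrt\sigma$ as $\sigma\to0$ with all other parameters fixed. If timing is arbitrarily reproducible on all inputs from a box, the rate function is affine on that box.

Theorem 2 also sharpens the experimental criterion proposed in (Maass, 1997). If a neuron responds reproducibly to all inputs whose rates lie in some box, then its rate carries an approximately affine function of those rates. Any substantially nonlinear computation that its output reports on these inputs must then lie in features other than its mean rate.

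We leave three questions open. Can the bound of Theorem 1 be attained by standard leaky neurons without an exact timer? Does Theorem 3 have an analogue with decaying postsynaptic potentials and inexact weights? And what is the corresponding trade-off for the summed activity of a pool of neurons?
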